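\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts,latexsym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \ $\Box$\medskip}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\U}{\mathcal U}
\newcommand{\X}{\mathcal X}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Linear quadratic stochastic integral games without a value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies scalar zero-sum linear quadratic games for stochastic
Volterra integral equations with bounded deterministic coefficients, control
weights $1$ and $-1$, and no control in the diffusion. When the noise is
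additive, the open-loop upper and lower values coincide if both are finite.
With multiplicative noise, however small, these games reproduce every bounded
convex-concave quadratic game on separable Hilbert spaces with a finite
dimensional initial datum: the two values are the same, and a saddle point
exists for the same data. The coefficients can be taken smooth. In particular
the two values can be any ordered pair of real numbers. We also determine
where this happens, measuring the drift kernels and the state weight in
integral norms. A convex-concave game with additive noise is a limit of games
with finite and different values if and only if each player has a non-unique
optimal control in the homogeneous deterministic game from some starting
time. Finally, we give a six-dimensional stochastic differential game with
unit control weights and no control in the diffusion whose values are finite
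and different.

\par\textit{Keywords:} Stochastic integral games, open-loop controls, upper
and lower values, saddle points, duality gap, multiplicative noise
\end{abstract}

\section{Introduction}

A linear quadratic (LQ for short) zero-sum game can be solvable in three
senses. Its open-loop upper and lower values may be finite, they may be finite
and equal, or there may be a saddle point. For deterministic differential
games with uniformly definite control weights, Zhang \cite{Z} proved that the
three properties are equivalent; see also Delfour \cite{D}. Deterministic
games with memory were studied by You \cite{Y} and later by Belbas \cite{B}.
Wang and Shi \cite{WS} introduced the game for stochastic Volterra integral
equations. Following the Hilbert space method of Mou and Yong \cite{MY} and
Chen and Yong \cite{CY}, they showed that a saddle point exists exactly when
the cost is convex-concave and its linear term lies in the range of its
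Hessian. They then expressed the range condition through a forward-backward
stochastic Volterra integral equation (FBSVIE for short).

The range criterion holds for every quadratic functional on a Hilbert space.
One may hope that the Volterra structure gives more, at least for smooth
kernels and definite control weights. Without noise it does, because the
Hessian is then a Fredholm operator. In this paper we ask how much of this
improvement survives in the model of \cite{WS}.

The closest earlier work is that of Sun \cite{S} on stochastic differential
games. He showed that finite values need not give a saddle point, and his
Example 3.2 has finite values that are different. That example is singular:
its control weights are $0$ and $-t^2$, and a control enters the diffusion.
Later work on LQ problems for stochastic Volterra equations concerns causal
feedback \cite{HW,WYZ} and equilibria with mean field interaction
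\cite{ANV,FMP}. We know of no earlier example with finite and different values
in which the control weights are uniformly definite and the diffusion contains
no control.

We work with scalar games that have deterministic coefficients, control
weights $1$ and $-1$, and no control in the diffusion. Our main construction
(Theorems \ref{implant} and \ref{smooth}) shows that this small class is
universal. Take any bounded convex-concave quadratic game on separable Hilbert
spaces, with an initial datum in $\mathbb R^d$. There is a game in our class,
with smooth coefficients and arbitrarily small multiplicative noise, that
reproduces it. This means that controls can be translated linearly between
the two games, that the upper and lower values are the same, and that saddle
points exist for the same data (Definition \ref{rep}). In this sense the
abstract criterion of \cite{WS} cannot be improved. The multiplicative noise
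is necessary, since with additive noise finite values are always equal
(Theorem \ref{add}).

The construction rests on the fact that a player must pay for acting before
the noise has been revealed. We arrange that this price tends to zero at one
instant. Near that instant, multiplicative noise gives the player a profit
that cancels the cost of infinitely many controls exactly. These controls
become free variables, and the memory of the system lets us attach an
arbitrary quadratic payoff to them.

We then locate these examples (Theorem \ref{main}). Fix a convex-concave game
of our class without multiplicative noise. Call a player degenerate if his
optimal control is not unique in the homogeneous deterministic game from some
starting time. Consider the nearby convex-concave games, with the drift
kernels measured in $L^2$, the state weight in $L^1$, and the noise kernel
uniformly. If neither player is degenerate, all of them have unique saddle
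points. If exactly one is, all of them have a value, but some have a finite
value and no saddle point. If both are, the nearby games are universal.

The paper is organized as follows. Section 2 formulates the problem. Section 3
proves the positive results by Hilbert space arguments. Section 4 contains the
construction. In Section 5 we prove the classification and give an example
without memory, in the setting of \cite{S}.

\section{Problem formulation and preliminaries}

Let $W$ be a scalar Brownian motion on $[0,T]$ with augmented natural
filtration $(\mathcal F_t)$, and write $E_t=E[\,\cdot\,|\mathcal F_t]$. Put
$m=dt+\delta_T$. Let $\U$ and $\X$ be the Hilbert spaces of real progressively
measurable processes that are square integrable for $dt\otimes P$ and
$m\otimes P$, respectively. For a free term $\varphi\in\X$ and controls
$u=(u_1,u_2)\in\U^2$, the state is given by
\begin{equation}\label{state}
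X(t)=\varphi(t)+\sum_{i=1}^2\int_0^tK_i(t,s)u_i(s)ds
+\int_0^tA(t,s)X(s)dW(s).
\end{equation}
Player 1 minimizes, and Player 2 maximizes,
\begin{equation}\label{cost}
J(\varphi;u_1,u_2)=E\int_0^T[Q(t)X^2(t)+u_1^2(t)-u_2^2(t)]dt+GEX^2(T).
\end{equation}
This is the game of \cite{WS} with $A_1=B_2=C_2=0$, $S=0$ and
$R=\diag(1,-1)$. We set $Q(T)=G$ and call $\Gamma=(A,K_1,K_2,Q)$ a
\emph{game}. The following assumption is always in force.

\medskip
(H1) $A,K_1,K_2$ are bounded Borel functions on $[0,T]^2$ that vanish for
$s\ge t$, and $Q$ is a Borel function with $|Q|\le1$.
\medskip

The bound on $Q$ is a normalization of the scale of $X$. We use the distance
\[
\dist(\Gamma,\Gamma')=\sup|A-A'|+\sum_{i=1}^2\|K_i-K_i'\|_{L^2(m\otimes ds)}
+\|Q-Q'\|_{L^1(m)}.
\]
The upper and lower values are
\[
V^+(\varphi)=\inf_{u_1}\sup_{u_2}J(\varphi;u_1,u_2),\qquad
V^-(\varphi)=\sup_{u_2}\inf_{u_1}J(\varphi;u_1,u_2).
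\]
Always $V^-\le V^+$. A pair $\widehat u$ is a saddle point if
$J(\widehat u_1,u_2)\le J(\widehat u)\le J(u_1,\widehat u_2)$ for all
$u_1,u_2$. Here and below we omit $\varphi$ when it is fixed.

Write \eqref{state} as $X=\varphi+\mathcal Ku+\mathcal AX$. The operator
$I-\mathcal A$ is boundedly invertible on $\U$ by \cite[Lemma 3.1]{WS}. It is
then boundedly invertible on $\X$, since \eqref{state} determines $X(T)$. With
$L=(I-\mathcal A)^{-1}\mathcal K:\U^2\to\X$ we obtain
\begin{equation}\label{hess}
J(u)=\ip{\Theta u}{u}+2\ip{v}{u}+J(0),\qquad \Theta=R+L^*QL,
\end{equation}
where $v=L^*Q(I-\mathcal A)^{-1}\varphi$. The game is \emph{convex-concave} if
$\Theta_{11}\ge0$ and $\Theta_{22}\le0$. If the first inequality fails then
$V^-=-\infty$, and if the second fails then $V^+=+\infty$. We recall the
criterion \cite[Proposition 3.1]{WS}, which goes back to \cite{MY,CY}.

\begin{proposition}\label{crit}
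Let $\Theta$ be bounded and self-adjoint on a product of two Hilbert spaces.
Then $\widehat u$ is a saddle point of $\ip{\Theta u}{u}+2\ip vu$ if and only
if $\Theta_{11}\ge0$, $\Theta_{22}\le0$ and $\Theta\widehat u+v=0$.
\end{proposition}

We shall use two elementary facts. First,
\begin{equation}\label{mono}
\ip{\Theta u}{Ru}=\ip{\mathcal Mu}{u},\qquad
\mathcal M=\diag(\Theta_{11},-\Theta_{22}).
\end{equation}
Second, for a bounded operator $M\ge0$, the Riesz theorem gives
\begin{equation}\label{sup}
\sup_z\,[2\ip yz-\ip{Mz}{z}]=\min\{\|w\|^2:M^{1/2}w=y\},
\end{equation}
where the minimum of the empty set is $+\infty$.

A \emph{model} is a bounded quadratic form $\Phi(x,z_1,z_2)$ on
$\mathbb R^d\times H_1\times H_2$ that is convex in $z_1$ and concave in
$z_2$. Here $H_1,H_2$ are separable real Hilbert spaces and $x$ is the initial
datum. The upper and lower values of $\Phi(x,\cdot,\cdot)$ are denoted by
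$\Phi^\pm(x)$. On separable spaces, every convex-concave functional of
Proposition \ref{crit} is $\Phi(1,\cdot,\cdot)$ for a model with $d=1$.

\begin{definition}\label{rep}
A game reproduces the model $\Phi$ if there are a linear map
$x\mapsto\varphi_x$ from $\mathbb R^d$ to $C_c^\infty(0,T)$, dense subspaces
$D_i\subset H_i$, linear maps $\iota_i:D_i\to\U$, and bounded linear maps
$\pi_i:\U\to H_i$ with $\pi_i\iota_iz=z$, such that the following hold for
every $x$.

(a) For all $z_i\in D_i$ and $u_i\in\U$,
\[
J(\varphi_x;\iota_1z_1,u_2)\le\Phi(x,z_1,\pi_2u_2),\qquad
J(\varphi_x;u_1,\iota_2z_2)\ge\Phi(x,\pi_1u_1,z_2).
\]

(b) $V^+(\varphi_x)=\Phi^+(x)$ and $V^-(\varphi_x)=\Phi^-(x)$.

(c) $J(\varphi_x;\cdot,\cdot)$ has a saddle point if and only if
$\Phi(x,\cdot,\cdot)$ has one.
\end{definition}

A game is \emph{additive} if $A=0$. Noise can then enter only through
$\varphi$. Put $\mathcal H=L^2[0,T]^2$. For an additive game,
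\begin{equation}\label{path}
\ip{\Theta u}{u'}=E\ip{\theta u}{u'}_{\mathcal H},\qquad \theta=R+k,
\end{equation}
where $k$ is the compact self-adjoint operator on $\mathcal H$ with kernel
\[
k_{ij}(s,s')=\int Q(t)K_i(t,s)K_j(t,s')m(dt).
\]
Thus $\theta$ is the Hessian of the deterministic game, and $\Gamma$ is
convex-concave exactly when $\theta_{11}\ge0$ and $\theta_{22}\le0$.

\begin{definition}\label{deg}
In a convex-concave additive game, Player $i$ is degenerate if there are
$s\in[0,T)$ and a nonzero $e\in L^2[0,T]$ such that $e=0$ on $[0,s]$ and
$\theta_{1i}e=\theta_{2i}e=0$ on $[s,T]$.
\end{definition}

By Proposition \ref{crit}, this says that $e$, played against $0$, is a saddle
point of the deterministic game on $[s,T]$ with zero free term. It implies
$\ip{\theta_{ii}e}{e}=0$, so that $\theta_{ii}e=0$ on all of $[0,T]$.

\section{Existence of the value in Hilbert spaces}

In this section we find two situations in which the values must agree. Both
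rely on a decomposition of an additive game into deterministic games. Let
$\chi_s$ be multiplication by $1_{[s,T]}$, and put
$\theta^s=R+\chi_sk\chi_s$. Since $k$ is compact, $s\mapsto\theta^s$ is norm
continuous on $[0,T]$.

By the martingale representation theorem, each $u\in\U^2$ can be written as
$u(t)=\bar u(t)+\int_0^t\nu_s(t)dW(s)$ with $\bar u=Eu$. This identifies
$\U^2$ isometrically with the space of pairs $(\bar u,\nu)$, where
$\bar u\in\mathcal H$ and $\nu$ is a square integrable predictable
$\mathcal H$-valued process with $\chi_s\nu_s=\nu_s$.

\begin{lemma}\label{dec}
In an additive game, $\Theta$ maps $(\bar u,(\nu_s)_s)$ to
$(\theta\bar u,(\theta^s\nu_s)_s)$.
\end{lemma}

\begin{proof}
By \eqref{path} and the It\^o isometry in $\mathcal H$,
\[
\ip{\Theta u}{u'}=\ip{\theta\bar u}{\bar u'}
+E\int_0^T\ip{\theta\nu_s}{\nu'_s}ds.
\]
On $\chi_s\mathcal H$ the bilinear forms of $\theta$ and $\theta^s$ agree, and
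$\theta^s$ leaves this space invariant.
\end{proof}

\begin{theorem}\label{add}
Let $\Gamma$ be additive and $\varphi\in\X$. If $V^+(\varphi)$ and
$V^-(\varphi)$ are finite, then they are equal. If moreover $\varphi$ is
deterministic, then there is a saddle point.
\end{theorem}

\begin{proof}
The game is convex-concave, so $\mathcal M\ge0$. Choose $a=(a_1,a_2)$ with
$\sup J(a_1,\cdot)<\infty$ and $\inf J(\cdot,a_2)>-\infty$. By \eqref{sup},
\[
\Theta a+v=\mathcal M^{1/2}w
\]
for some $w\in\U^2$. By \eqref{mono}, $\ran\mathcal M^{1/2}$ is orthogonal to
$\ker\Theta$. Define
\[
S_n=\{s\in[0,T]:\|\theta^sz\|\le n\|(\theta^s)^2z\|
\text{ for all }z\in\mathcal H\}.
\]
These sets are closed. They increase to $[0,T]$, because each $\theta^s$ is
self-adjoint and Fredholm. Take $n$ so large that $0\in S_n$, and let $\Pi_n$
be the projection $(\bar u,\nu)\mapsto(\bar u,1_{S_n}\nu)$. Then $\Pi_n\to I$
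strongly.

By Lemma \ref{dec}, $\Pi_n$ commutes with $\Theta$ and $\mathcal M$, and
$\|\Theta u\|\le n\|\Theta^2u\|$ on $\ran\Pi_n$. Hence the restriction of
$\Theta$ to $\ran\Pi_n$ has closed range. The vector
$\mathcal M^{1/2}\Pi_nw$ lies in $\ran\Pi_n$ and is orthogonal to
$\ker\Theta$, so it equals $-\Theta a^n$ for some $a^n$. With
$w^n=(I-\Pi_n)w$ we get
\[
J(a+a^n+u)=J(a+a^n)+\ip{\Theta u}{u}+2\ip{\mathcal M^{1/2}w^n}{u}.
\]
Take first $u_1=0$ and then $u_2=0$. By \eqref{sup},
\[
V^+\le J(a+a^n)+\|w_2^n\|^2,\qquad V^-\ge J(a+a^n)-\|w_1^n\|^2.
\]
Therefore $V^+-V^-\le\|w^n\|^2\to0$.

If $\varphi$ is deterministic, then $v\in\mathcal H$. Moreover
$v=\mathcal M^{1/2}w-\Theta a$ is orthogonal to
$\ker\theta\subset\ker\Theta$. Since $\theta$ is Fredholm, $v\in\ran\theta$,
and Proposition \ref{crit} applies.
\end{proof}

The last assertion is the Volterra form of the theorem of Zhang \cite{Z}. The
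first assertion covers the stochastic delay game of \cite[Section 5.2]{WS}
when its cost has the form \eqref{cost}.

We turn to perturbations of additive games. The condition that persists is
\begin{equation}\label{col}
\|\Theta_{1i}w\|^2+\|\Theta_{2i}w\|^2\ge c\|w\|^2
\quad\text{for some $c>0$ and all $w\in\U$.}
\end{equation}

\begin{lemma}\label{open}
Let $\Gamma^0$ be a convex-concave additive game in which Player $i$ is not
degenerate. Then \eqref{col} holds for all games sufficiently close to
$\Gamma^0$.
\end{lemma}

\begin{proof}
The $i$th column of $\theta^s$, as a map from $L^2[0,T]$ to $\mathcal H$, is
an isometry plus a compact operator. Any null vector vanishes on $[0,s]$, so
by Definition \ref{deg} the column is injective. It is therefore bounded
below. By continuity the bound is uniform in $s\in[0,T]$. Lemma \ref{dec} now
gives \eqref{col} for $\Gamma^0$.

It remains to show that $\Theta\to\Theta^0$ in norm as $\Gamma\to\Gamma^0$. We
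have
\[
\|\mathcal A\|\le\sqrt{T+1}\,\sup|A|,\qquad
\|\mathcal K-\mathcal K^0\|\le\sum_i\|K_i-K^0_i\|_{L^2(m\otimes ds)}.
\]
So $L\to\mathcal K^0$ in norm. Since $|Q|\le1$, it is enough to add that
\[
\|(\mathcal K^0)^*(Q-Q^0)\mathcal K^0\|
\le T\sup\big(|K_1^0|^2+|K_2^0|^2\big)\,\|Q-Q^0\|_{L^1(m)},
\]
which follows from the Cauchy--Schwarz inequality.
\end{proof}

The first part of the next proof is the standard perturbation argument of
convex duality \cite{R}.

\begin{proposition}\label{dual}
Let $\Gamma$ be convex-concave. If \eqref{col} holds for one player, then
$V^-(\varphi)=V^+(\varphi)$ in $[-\infty,\infty]$ for every $\varphi\in\X$. If
it holds for both, then there is a unique saddle point for every
$\varphi\in\X$.
\end{proposition}

\begin{proof}
By symmetry, suppose that \eqref{col} holds for $i=2$. Passing to the adjoint,
we see that $u\mapsto\Theta_{21}u_1+\Theta_{22}u_2$ has a bounded right
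inverse. The function
\[
p(y)=\inf_{u_1}\sup_{u_2}\,[J(u_1,u_2)+2\ip{y}{u_2}],\qquad y\in\U,
\]
is convex, and $p(0)=V^+$. Whenever
$\Theta_{21}u_1+\Theta_{22}u_2+v_2+y=0$, the control $u_2$ maximizes the
bracket, so that
\begin{equation}\label{pb}
p(y)\le J(u_1,u_2)+2\ip{y}{u_2}.
\end{equation}
The right inverse thus shows that $p$ is bounded above near $0$.

If $p(0)=-\infty$, there is nothing to prove. Otherwise $p$ is continuous at
$0$ and has a subgradient $2\widehat u_2$ there. Given $u_1$, apply \eqref{pb}
with $u_2=\widehat u_2$ and
$y=-(\Theta_{21}u_1+\Theta_{22}\widehat u_2+v_2)$. Since
$p(y)\ge p(0)+2\ip{y}{\widehat u_2}$, we obtain $J(u_1,\widehat u_2)\ge p(0)$.
Hence $V^-\ge V^+$.

Now let \eqref{col} hold for both players, and suppose that $\|u^n\|=1$ and
$\Theta u^n\to0$. By \eqref{mono}, $\Theta_{11}u_1^n\to0$ and
$\Theta_{22}u_2^n\to0$. Then also $\Theta_{12}u_2^n\to0$ and
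$\Theta_{21}u_1^n\to0$, which contradicts \eqref{col}. So the self-adjoint
operator $\Theta$ is bounded below, and hence invertible.
\end{proof}

\section{Abstract games via multiplicative noise}

In this section we construct games that reproduce a given model. Three lemmas
are needed. The first reduces the model to countably many controls.

\begin{lemma}\label{core}
For each model there are dense subspaces $D_i\subset H_i$, of at most
countable algebraic dimension, such that for every $x$
\[
\Phi^+(x)=\inf_{z_1\in D_1}\sup_{z_2\in H_2}\Phi(x,z_1,z_2),\qquad
\Phi^-(x)=\sup_{z_2\in D_2}\inf_{z_1\in H_1}\Phi(x,z_1,z_2),
\]
and $\Phi(x,\cdot,\cdot)$ has a saddle point in $D_1\times D_2$ whenever it
has one at all.
\end{lemma}

\begin{proof}
Each requirement is preserved when $D_i$ is enlarged, so we treat them
separately. Density follows from separability.

By \eqref{sup}, the pairs $(x,z_1)$ with $\sup_{z_2}\Phi<\infty$ form a linear
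space $\mathcal G$. On $\mathcal G$ the supremum equals
$\Phi(x,z_1,0)+\|w(x,z_1)\|^2$, where the minimizer $w$ in \eqref{sup} depends
linearly on $(x,z_1)$. On the projection of $\mathcal G$ to $\mathbb R^d$,
choose a linear map $\sigma$ with $(x,\sigma x)\in\mathcal G$. Choose also a
dense sequence in the set
\[
\{(z,w(0,z)):(0,z)\in\mathcal G\}\subset H_1\times H_2 .
\]
Let $D_1$ contain $\ran\sigma$ and the first components of this sequence. If
$(x,z_1)\in\mathcal G$, then $(0,z_1-\sigma x)\in\mathcal G$. So there are
$z^n\in D_1$ with $(x,z^n)\in\mathcal G$, $z^n\to z_1$ and
$w(x,z^n)\to w(x,z_1)$. This proves the formula for $\Phi^+$. The formula for
$\Phi^-$ is symmetric.

By Proposition \ref{crit}, the triples $(x,z_1,z_2)$ for which $(z_1,z_2)$ is
a saddle point at $x$ form a linear space. Choose a linear section over its
projection to $\mathbb R^d$, and add the finite dimensional ranges of the
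components to $D_1$ and $D_2$.
\end{proof}

The second lemma represents a quadratic form as a running cost.

\begin{lemma}\label{emb}
Let $\Psi$ be a bounded quadratic form on a Hilbert space $H$, and let
$D\subset H$ be a dense subspace of at most countable dimension. Let $I$ be an
open interval, and let $Q_*\in C_c^\infty(I)$ equal a constant $q>0$ on one
open subinterval and $-q$ on another. Then there is a bounded linear map
$\Lambda:H\to L^2(I)$ such that $\Lambda D\subset C_c^\infty(I)$ and
$\int_IQ_*(\Lambda y)^2dt=\Psi(y)$ for all $y\in H$.
\end{lemma}

\begin{proof}
By the spectral theorem, $\Psi(y)=\|L_+y\|^2-\|L_-y\|^2$ with $L_\pm$ bounded.
The Gram--Schmidt process gives an orthonormal basis of $\overline{L_\pm H}$
whose linear span is $L_\pm D$. Let $U_\pm$ be an isometry that sends this
basis to smooth functions compactly supported in the subinterval where
$Q_*=\pm q$. Take $\Lambda=q^{-1/2}(U_+L_++U_-L_-)$.
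\end{proof}

The third lemma is the main step. It makes infinitely many controls free of
cost without destroying convexity. We write $(f\otimes g)(t,s)=f(t)g(s)$.
Integrals without limits are over $[0,T]$.

\begin{lemma}\label{free}
Let $I\subset(0,T)$ be an open interval, and let $e$ be a unit vector of
$L^2[0,T]$ that vanishes on $[0,\sup I]$. Let $\ell\in\mathbb N$ and
$\delta>0$. There are smooth functions $h,f_n,g_n$ $(n\ge1)$, supported in one
compact subset of $I$, with the following properties.

(i) The $g_n$ are orthonormal, and the support of $g_n$ lies to the left of
that of $f_n$. The functions $h$ and $F=\sum_nf_n\otimes g_n$ are smooth, with
$C^\ell$ norms at most $\delta$.

(ii) For $u\in\U$ put $\zeta=\int eu\,dt$, $\xi_n=\int g_nu\,dt$ and
$Y=\sum_n\xi_nf_n$. Then
\[
N(u):=E\int_I(u(t)-h(t)\zeta)^2dt-2E\Big[\zeta\int Y\,dW\Big]\ge0.
\]

(iii) For each finitely supported real sequence $c$ there is $u^c\in\U$,
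depending linearly on $c$, for which
\[
N(u^c)=0,\qquad \xi_n=c_n,\qquad E_{\inf I}\zeta=0,\qquad
u^c=\zeta e\ \text{ outside }I.
\]
\end{lemma}

\begin{proof}
Take $t_1>t_2>\cdots$ in $I$ with limit in $I$. In $(t_{n+1},t_n)$ choose
smooth functions $\widetilde h_n,g_n,\widetilde f_n$ of unit $L^2$ norm, with
disjoint compact supports lying in this order from left to right. Choose
$a_n>0$ such that $a_{n+1}\le a_n/2$ and
\[
a_n\|\widetilde h_n\|_{C^{\ell+n}}
+2a_n\|\widetilde f_n\otimes g_n\|_{C^{\ell+n}}\le2^{-n}\delta.
\]
Define
\[
h=\sum_na_n\widetilde h_n,\qquad \lambda(t)=\int_0^th^2ds,\qquad
\lambda_n=\sum_{j\ge n}a_j^2,\qquad f_n=\sqrt{\lambda_n}\,\widetilde f_n.
\]
Since $\lambda_n\le2a_n^2$, (i) holds. In particular $Y$ is adapted and square
integrable. On the support of $f_n$ we have $\lambda=\lambda_n>0$. Thus $Y$
vanishes where $\lambda$ does, and
\begin{equation}\label{Y}
\int_{\{\lambda>0\}}\frac{Y^2}{\lambda}dt=\sum_n\xi_n^2.
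\end{equation}

Write $\zeta=E\zeta+\int\gamma\,dW$ and $w(t)=u(t)-h(t)E_t\zeta$. Since $w(t)$
is $\mathcal F_t$-measurable,
\[
E(u(t)-h(t)\zeta)^2=Ew^2(t)+h^2(t)E\int_t^T\gamma^2ds.
\]
Fubini's theorem and the It\^o isometry give
\[
N(u)=E\int_Iw^2dt+E\int(\lambda\gamma^2-2\gamma Y)dt.
\]
As $hg_n=0$, we have $\xi_n=\int g_nw\,dt$. Completing the square and using
\eqref{Y}, we arrive at
\begin{equation}\label{sq}
N(u)=E\int_I\Big(w-\sum_n\xi_ng_n\Big)^2dt
+E\int_{\{\lambda>0\}}\frac{(\lambda\gamma-Y)^2}{\lambda}dt.
\end{equation}
This proves (ii).

For (iii), put $\gamma^c=\sum_nc_nf_n/\lambda_n$ and
\[
u^c(t)=\sum_nc_ng_n(t)+(h(t)+e(t))\int_0^t\gamma^c\,dW.
\]
The conditions on the supports give $\xi_n=c_n$, $\zeta=\int_I\gamma^cdW$, and
$u^c=\zeta e$ outside $I$. Consequently $w=\sum_nc_ng_n$ on $I$ and
$\lambda\gamma=Y$. Both terms of \eqref{sq} vanish.
\end{proof}

An open interval is called \emph{idle} for an additive game if $Q$ vanishes on
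it, and $K_1(t,s)=K_2(t,s)=0$ whenever $t$ or $s$ belongs to it. For a
nonempty set of players $\mathcal P\subset\{1,2\}$ we introduce the following
assumption.

\medskip
(H2) $\Gamma^0$ is additive and convex-concave. It has pairwise disjoint
nonempty idle intervals $I_i$ $(i\in\mathcal P)$ and $I_*$, with $\sup I_*=T$.
For each $i\in\mathcal P$ there is a unit vector $e_i\in L^2[0,T]$, vanishing
on $[0,\sup I_i]$, such that
\[
\theta_{ii}e_i=0,\qquad \theta_{ji}e_i=0\ \text{ on }[\inf I_i,T]\quad(j\ne i).
\]

Since $e_i=\pm k_{ii}e_i$, the function $e_i$ has a bounded version that
vanishes on every idle interval and at $T$. We use this version. It is smooth
if $K_i^0$ is smooth.

\begin{theorem}\label{implant}
Let (H2) hold, and let $\Phi$ be a model with $H_i=\{0\}$ for
$i\notin\mathcal P$. Then $\Phi$ is reproduced by convex-concave games that
have the same $G$ as $\Gamma^0$, and whose coefficients are arbitrarily close
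to those of $\Gamma^0$ in the supremum norm. If the coefficients of $\Gamma^0$
are smooth, the new ones can be taken smooth and arbitrarily close in any
given $C^\ell$ norm.
\end{theorem}

\begin{proof}
We write the proof for $\mathcal P=\{1,2\}$. If $i\notin\mathcal P$, leave
$K_i^0$ unchanged and omit the term with index $i$ from $A$. Then read $I_i$
as the empty set, and $e_i,\zeta_i,\eta_i,Z_i,N_i,\iota_i,\pi_i$ as zero.

\emph{Step 1: the coefficients.} Take $D_i$ from Lemma \ref{core}. Let
$(b_{i,n})_n$ be an algebraic basis of $D_i$, followed by zeros if it is
finite. Fix $Q_*\in C_c^\infty(I_*)$ as in Lemma \ref{emb}, with $|Q_*|\le1$
and with $C^\ell$ norm as small as we like. Apply that lemma to the form
\[
\Phi(x,z_1,z_2)+\zeta_1\eta_1-\zeta_2\eta_2
\quad\text{on}\quad\mathbb R^d\times H_1\times H_2\times\mathbb R^4
\]
and the subspace $\mathbb R^d\times D_1\times D_2\times\mathbb R^4$. We regard
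each factor as a subspace of the product, and extend functions on $I_*$ by
zero. Put $\varphi_x=\Lambda x$. Let $p_i,q_i\in C_c^\infty(I_*)$ be the
images under $\Lambda$ of the unit vectors of the coordinates
$\zeta_i,\eta_i$.

Let $\varepsilon,\delta>0$. Apply Lemma \ref{free} to $I_i$ and $e_i$, and
mark the resulting objects with the index $i$. Choose
$\alpha_i\in C_c^\infty(I_i)$ equal to $1$ on the supports of all $f_{i,n}$.
These supports, and hence $\alpha_i$, can be chosen independently of $\delta$.
Choose $\mu_{i,n}>0$ such that
\[
\mu_{i,n}\big(\|b_{i,n}\|+\|\Lambda b_{i,n}\otimes g_{i,n}\|_{C^{\ell+n}}\big)
\le2^{-n}\delta.
\]
Define
\begin{align*}
Q&=Q^0+Q_*,\qquad A=-2\varepsilon\sum_iq_i\otimes\alpha_i,\\
K_i&=K_i^0+\varepsilon^{-2}F_i+\varepsilon\,p_i\otimes e_i
+\varepsilon^{-1}q_i\otimes\big(\|h_i\|_{L^2}^2e_i-2h_i\big)
+\sum_n\mu_{i,n}\Lambda b_{i,n}\otimes g_{i,n}.
\end{align*}
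All the added kernels vanish for $s\ge t$, so (H1) holds. Taking first
$\varepsilon$ and then $\delta$ small gives the assertions on closeness and
smoothness.

\emph{Step 2: the cost.} For $u\in\U^2$, let $\zeta_i,\xi_{i,n},Y_i$ be
associated with $u_i$ as in Lemma \ref{free}, and put
\[
Z_i=\sum_n\mu_{i,n}\xi_{i,n}b_{i,n},\qquad
\eta_i=\|h_i\|_{L^2}^2\zeta_i-2\int h_iu_i\,dt-2\int Y_i\,dW.
\]
The series converges absolutely, and $\|Z_i\|\le\delta\|u_i\|_{L^2[0,T]}$.

We solve \eqref{state} with $\varphi=\varphi_x$. Outside
$I_1\cup I_2\cup I_*$, and in particular at $T$, the state is that of
$\Gamma^0$ with zero free term. On $I_i$ it is $\varepsilon^{-2}Y_i$, and
$Q=0$ there. On $I_*$ it is therefore
\[
X=\Lambda x+\sum_i\big(\Lambda Z_i+\varepsilon\zeta_ip_i
+\varepsilon^{-1}\eta_iq_i\big).
\]
By the choice of $\Lambda$,
\[
J(\varphi_x;u)=E\ip{\theta u}{u}_{\mathcal H}
+E[\Phi(x,Z_1,Z_2)+\zeta_1\eta_1-\zeta_2\eta_2],
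\]
where $\theta$ belongs to $\Gamma^0$. Let $u_i^\circ=u_i-1_{I_i}u_i$. Since
the $I_i$ are idle,
\[
\ip{\theta u}{u}_{\mathcal H}=\ip{\theta u^\circ}{u^\circ}_{\mathcal H}
+\int_{I_1}u_1^2dt-\int_{I_2}u_2^2dt.
\]
Also $E[\int_{I_i}u_i^2dt+\zeta_i\eta_i]=N_i(u_i)$. We conclude that
\begin{equation}\label{key}
J(\varphi_x;u)=E\Phi(x,Z_1,Z_2)+N_1(u_1)-N_2(u_2)
+E\ip{\theta u^\circ}{u^\circ}_{\mathcal H}.
\end{equation}
Setting $x=0$ and one of the controls equal to zero shows that the game is
convex-concave.

\emph{Step 3: translation of controls.} Put $\pi_iu_i=EZ_i$. Each $z\in D_i$
is uniquely a finite sum $\sum_n\mu_{i,n}c_nb_{i,n}$ with $c_n=0$ whenever
$b_{i,n}=0$. Let $\iota_iz$ be the control $u^c$ of Lemma \ref{free}. For this
control $Z_i=z$, so that $\pi_i\iota_iz=z$.

Let $u_1=\iota_1z_1$, and let $u_2$ be arbitrary. Then $N_1(u_1)=0$ and
$u_1^\circ=\zeta_1e_1$. Since $\theta_{11}e_1=0$,
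\[
E\ip{\theta u^\circ}{u^\circ}_{\mathcal H}
=2E\Big[\zeta_1\int(\theta_{21}e_1)u_2^\circ\,dt\Big]
+E\int(\theta_{22}u_2^\circ)u_2^\circ\,dt.
\]
By (H2), the integral in the first term is $\mathcal F_{\inf I_1}$-measurable.
As $E_{\inf I_1}\zeta_1=0$, that term vanishes. The second term is
nonpositive. From \eqref{key}, $N_2\ge0$ and Jensen's inequality we get
\[
J(\varphi_x;\iota_1z_1,u_2)\le E\Phi(x,z_1,Z_2)\le\Phi(x,z_1,\pi_2u_2).
\]
The other inequality of Definition \ref{rep}(a) is symmetric.

\emph{Step 4: values and saddle points.} By (a) and Lemma \ref{core},
\[
V^+(\varphi_x)\le\inf_{z_1\in D_1}\sup_{z_2\in H_2}\Phi(x,z_1,z_2)=\Phi^+(x).
\]
By (a) and the density of $D_2$, every $u_1$ satisfies
\begin{equation}\label{back}
\sup_{u_2}J(\varphi_x;u_1,u_2)\ge\sup_{z_2\in H_2}\Phi(x,\pi_1u_1,z_2)
\ge\Phi^+(x).
\end{equation}
The lower values are treated in the same way, and (b) follows.

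Suppose that the model has a saddle point at $x$, with value $V$. We may take
it to be $(z_1,z_2)\in D_1\times D_2$. Then (a) gives
$J(\varphi_x;\iota_1z_1,u_2)\le V\le J(\varphi_x;u_1,\iota_2z_2)$ for all $u$.
So $(\iota_1z_1,\iota_2z_2)$ is a saddle point. Conversely, let $\widehat u$
be a saddle point of the game, with value $V$. By \eqref{back} and its
counterpart for Player 2,
\[
\Phi(x,\pi_1\widehat u_1,z_2)\le V\le\Phi(x,z_1,\pi_2\widehat u_2)
\quad\text{for all }z_i\in H_i.
\]
So $(\pi_1\widehat u_1,\pi_2\widehat u_2)$ is a saddle point of the model.
This proves (c).
\end{proof}

To obtain prescribed values we need a suitable model. The following is a
sequence space version of the mechanism in \cite[Example 3.2]{S}. Let
$P^-\le P^+$ be symmetric $d\times d$ matrices, and put $B=(P^+-P^-)^{1/2}$.
On $H_1=H_2=\ell^2(\mathbb N;\mathbb R^d)$ define
\begin{equation}\label{gap}
\Phi(x,z_1,z_2)=\ip{P^-x}{x}+\Big|Bx+\sum_{n\ge1}\frac{z_{1,n}}n\Big|^2
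+2\sum_{n\ge1}\frac{\ip{z_{1,n}}{z_{2,n}}}{n}.
\end{equation}
The supremum over $z_2$ is infinite unless $z_1=0$. Hence
$\Phi^+(x)=\ip{P^+x}{x}$. Against a given $z_2$, let $z_1$ have $n$th entry
$-nBx$ and all other entries zero. The payoff is
$\ip{P^-x}{x}-2\ip{Bx}{z_{2,n}}$, which tends to $\ip{P^-x}{x}$ as
$n\to\infty$. Since $z_2=0$ guarantees this amount to Player 2,
$\Phi^-(x)=\ip{P^-x}{x}$.

\begin{theorem}\label{smooth}
Let $T>0$. Every model is reproduced by a convex-concave game
\eqref{state}--\eqref{cost} with $G=0$, with $C^\infty$ coefficients, and with
$A$ arbitrarily small in any given $C^\ell$ norm. In particular, for any
symmetric $d\times d$ matrices $P^-\le P^+$ there is such a game with
\begin{equation}\label{values}
V^-(\varphi_x)=\ip{P^-x}{x},\qquad V^+(\varphi_x)=\ip{P^+x}{x},
\qquad x\in\mathbb R^d.
\end{equation}
\end{theorem}

\begin{proof}
Divide $(0,T)$ into six consecutive open intervals $I_1,\dots,I_5,I_*$. Take
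$e\in C_c^\infty(I_3)$, $\psi_1\in C_c^\infty(I_4)$ and
$\psi_2\in C_c^\infty(I_5)$, all of unit $L^2$ norm. Choose
$Q^0\in C_c^\infty(I_4\cup I_5)$ with $|Q^0|\le1$, equal to $-1$ on the
support of $\psi_1$ and to $1$ on that of $\psi_2$. With
$K_i^0=\psi_i\otimes e$ we have
\[
\theta=\diag\big(I-e\otimes e,\,-(I-e\otimes e)\big).
\]
So (H2) holds with $\mathcal P=\{1,2\}$ and $e_1=e_2=e$. Theorem \ref{implant}
gives the first assertion, and the model \eqref{gap} gives the second.
\end{proof}

\begin{remark}
Let $M:H_1\to H_2$ be any bounded operator and let $y\in H_2$. The model
$2\ip{Mz_1-xy}{z_2}$ has a saddle point at $x=1$ exactly when $y\in\ran M$.
For a convex-concave game with $G=0$, a saddle point exists exactly when the
coupled FBSVIE (31) of \cite{WS} has an M-solution
\cite[Theorems 3.1 and 4.2]{WS}. Thus the solvability problem for this FBSVIE,
with scalar state and smooth deterministic data, contains that of every
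bounded linear equation $Mz=y$ in separable Hilbert spaces.
\end{remark}

\section{Stochastic integral games under small perturbations}

\subsection{A necessary and sufficient condition for stability of the value}

Assumption (H2) looks special. We now show that every degenerate game is a
limit of games that satisfy it.

\begin{lemma}\label{idle}
Let $\Gamma^0$ be a convex-concave additive game whose set $\mathcal P$ of
degenerate players is nonempty. Then there are games satisfying (H2) for
$\mathcal P$ at arbitrarily small distance from $\Gamma^0$.
\end{lemma}

\begin{proof}
We run the game slightly faster and insert pauses. For $i\in\mathcal P$, take
$s_i$ and a unit vector $e_i$ as in Definition \ref{deg}. For $\delta>0$ put
\[
\kappa=\frac{T+3\delta}{T},\qquad
\tau(t)=\frac{t+\delta\,\#\{i\in\mathcal P:s_i\le t\}}{\kappa},
\quad 0\le t<T.
\]
Let $\Sigma=\tau([0,T))$, and let $\rho:\Sigma\to[0,T)$ be the inverse of
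$\tau$. The complement of $\Sigma$ contains a final open interval $I_*$. It
also contains the open interval $I_i$ that $\tau$ skips at $s_i$, which begins
at $0$ if $s_i=0$. If $s_1=s_2$, we divide the skipped interval into two parts
$I_1$ and $I_2$. For $t,s\in\Sigma$ define
\[
K_j'(t,s)=\kappa K_j^0(\rho(t),\rho(s)),\quad
K_j'(T,s)=\sqrt\kappa\,K_j^0(T,\rho(s)),\quad Q'(t)=Q^0(\rho(t)).
\]
Put $G'=G^0$ and $A'=0$, and let the coefficients vanish elsewhere. This
defines an additive game $\Gamma'$ for which $I_i$ and $I_*$ are idle.

The map $Uf=\sqrt\kappa\,1_\Sigma\,(f\circ\rho)$ is an isometry of $L^2[0,T]$,
and a change of variables gives $k'_{ij}=Uk_{ij}U^*$. Hence
\[
\theta'=U\theta U^*+(1-1_\Sigma)R.
\]
So $\Gamma'$ is convex-concave and $\theta'_{ii}Ue_i=0$. The vector $Ue_i$
vanishes before $\tau(s_i)\ge\sup I_i$. For $j\ne i$, the vector
$\theta'_{ji}Ue_i=U\theta_{ji}e_i$ vanishes outside
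$\tau([0,s_i))\subset[0,\inf I_i]$. Thus $\Gamma'$ satisfies (H2).

Finally, $|\rho(t)-t|\le3\delta$, and the complement of $\Sigma$ has Lebesgue
measure at most $3\delta$. The maps $K^0_j\mapsto K'_j$ and $Q^0\mapsto Q'$
are linear contractions of $L^2([0,T]^2,m\otimes ds)$ and $L^1(m)$,
respectively. As $\delta\to0$ they converge to the identity on continuous
functions, and hence strongly. So $\dist(\Gamma',\Gamma^0)\to0$.
\end{proof}

\begin{theorem}\label{main}
Let $\Gamma^0$ be a convex-concave additive game. Neighbourhoods are taken
with respect to $\dist$.

(i) Suppose that neither player is degenerate. Then every convex-concave game
in some neighbourhood of $\Gamma^0$ has a unique saddle point for every
$\varphi\in\X$.

(ii) Suppose that exactly one player is degenerate. Then every convex-concave
game in some neighbourhood of $\Gamma^0$ satisfies
$V^-(\varphi)=V^+(\varphi)\in[-\infty,\infty]$ for every $\varphi\in\X$. Every
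neighbourhood contains a convex-concave game that, for some smooth
deterministic $\varphi$, has a finite value and no saddle point.

(iii) Suppose that both players are degenerate. Then, in every neighbourhood
of $\Gamma^0$, every model is reproduced by a convex-concave game. In
particular \eqref{values} occurs there for any $P^-\le P^+$.

Consequently, $\Gamma^0$ is a limit of games with
$-\infty<V^-(\varphi)<V^+(\varphi)<\infty$ for some $\varphi$ if and only if
both players are degenerate.
\end{theorem}

\begin{proof}
Part (i) and the first assertion of (ii) follow from Lemma \ref{open} and
Proposition \ref{dual}. Part (iii) follows from Lemma \ref{idle}, Theorem
\ref{implant} and \eqref{gap}.

For the second assertion of (ii), suppose that Player 1 is the degenerate one.
Apply Lemma \ref{idle} and Theorem \ref{implant} with $\mathcal P=\{1\}$,
$H_1=\ell^2$, $H_2=\{0\}$ and
\[
\Phi(x,z,0)=\sum_{n\ge1}n^{-2}(z_n-x)^2.
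\]
At $x=1$ the infimum is $0$ and is not attained. If Player 2 is the degenerate
one, exchange the spaces and change the sign.

The last statement follows from (i)--(iii), because a game with two finite
values is convex-concave.
\end{proof}

\subsection{Further considerations on differential games}

In Theorem \ref{main} the drift kernels and the state weight are perturbed
together with $A$. We make no claim about perturbations of $A$ alone, or about
neighbourhoods of a game that is not additive.

The games of Section 4 use memory to store infinitely many numbers $\xi_{i,n}$.
If one only asks for different values, finitely many state variables are
enough. The role of \eqref{sq} is then played by Hardy's inequality
\[
\int_0^1\frac{z^2}{4r^2}dr\le\int_0^1(z')^2dr,\qquad z(0)=0.
\]

Let $T=3$. Player 1 has a scalar control $u_1$, and Player 2 has a control
$u_2=(v,w)$ with values in $\mathbb R^2$. Put $r=t-1$, and consider
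\begin{align*}
dx&=0,& dy&=1_{[0,1]}v\,dt,& dM&=1_{[1,2]}\big(\sqrt{2r}\,w\,dt+\tfrac12z\,dW\big),\\
d\zeta&=1_{[2,3]}u_1dt,& dz&=1_{[1,2]}v\,dt,& dH&=1_{[1,2]}(z-\sqrt r\,y)dW.
\end{align*}
All coordinates except $x$ start from zero. The cost is
\begin{equation}\label{sde}
J(u_1,u_2)=E\int_0^3(u_1^2-|u_2|^2)dt
+E\big[2xy+M^2-\zeta^2+2\zeta H\big]_{t=3}.
\end{equation}
The coefficients are bounded and deterministic, and no control enters the
diffusion.

\begin{theorem}
In the differential game \eqref{sde}, $V^-=0$ and $\frac23x^2\le V^+\le x^2$.
\end{theorem}

\begin{proof}
Below, $y,M,\zeta,H$ denote terminal values. Let
$\mu=E\mu+\int_0^2\gamma\,dW$ be square integrable, and put $h=\sqrt{2r}$ on
$[1,2]$, so that $\int_1^th^2ds=r^2$. The computation in Lemma \ref{free}
gives
\begin{equation}\label{id}
E\Big[\int_1^2w^2dt-M^2\Big]+E(M-\mu)^2
=E\int_1^2\big[(w-hE_t\mu)^2+r^2\gamma^2-\gamma z\big]dt.
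\end{equation}
Take $\mu=M$, and use $r^2\gamma^2-\gamma z\ge-z^2/(4r^2)$ and Hardy's
inequality. We get $EM^2\le E\int_1^2|u_2|^2dt$. Since $y^2\le\int_0^1v^2dt$,
\begin{equation}\label{up}
J(0,u_2)\le E[2xy-y^2]\le x^2.
\end{equation}
Thus $V^+\le x^2$.

Next fix $u_2$, and let $u_1=cH1_{[2,3]}$ with $c\in\mathbb R$. Then
$J(u_1,u_2)=J(0,u_2)+2cEH^2$. So $\inf_{u_1}J=-\infty$ unless $H=0$. If $H=0$,
then $z=\sqrt r\,y$ on $[1,2]$. The derivative of $z$ is square integrable and
that of $\sqrt r$ is not, so $y=0$. Then \eqref{up} gives $J(0,u_2)\le0$.
Since $J(u_1,0)=E[\int_0^3u_1^2dt-\zeta^2]\ge0$, we conclude that $V^-=0$.

Finally fix $u_1$. Let Player 2 choose a deterministic $v$ such that $y=2x/3$
and, on $[1,2]$,
\[
z=y\sqrt r\,\beta_n(r),\qquad \beta_n(r)=\big(1+n^{-1}\log r\big)^+.
\]
Let $\mu=\int_1^2z/(2r^2)\,dW$ and $w=hE_t\mu$ on $[1,2]$. Set $v=0$ on
$[2,3]$ and $w=0$ outside $[1,2]$. By \eqref{id},
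\begin{align*}
E\Big[\int_1^2|u_2|^2dt-M^2\Big]
&\le\int_1^2\Big[(z')^2-\frac{z^2}{4r^2}\Big]dt\\
&=y^2\int_0^1\big[r(\beta_n')^2+\beta_n\beta_n'\big]dr
=y^2\Big(\frac1n+\frac12\Big).
\end{align*}
As $n\to\infty$, $H\to0$ in $L^2(\Omega)$, while $\zeta$ stays fixed.
Therefore $\sup_{u_2}J(u_1,u_2)\ge2xy-\frac32y^2=\frac23x^2$.
\end{proof}

\end{document}
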